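# GALA: The Minimax Price of Idle Time and Lag for Near-Linear Scaling in Smooth Convex Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—Running AllReduce in the background removes idle time but makes gradients stale. Known complexity bounds hold up to constant factors, so they cannot tell whether this exchange is profitable. We price both sides of it for smooth convex objectives with bounded-variance stochastic gradients, equally fast workers and unrestricted dimension. Let $\rho_{\rm idle}$ and $\rho_{\rm lag}$ be the normalized idle time and lag of one synchronization. When both are small and the target accuracy is high enough, the least possible relative overhead over linear scaling is $\Theta(\rho_{\rm idle}^{2/3}+\rho_{\rm lag}^2\log(1/\rho_{\rm lag}))$. The lower bound covers randomized algorithms with local steps, unlimited messages and any pipeline depth. The upper bound is attained by GALA (Growing Accumulation with Lagged AllReduce), an accelerated method with one vector in flight. In this regime, if communication is at least as slow as one micro-batch, full overlap multiplies the number of workers usable at a small overhead $\delta$ by $\Theta(1/(\delta\sqrt{\log(1/\delta)}))$, compared with the best blocking algorithm.**

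***Index Terms*—distributed optimization, scalability, lower bounds, acceleration**

## 1. Introduction

A cluster scales linearly when $N$ workers reach a target accuracy $N$ times sooner than one worker. Synchronous SGD (SSGD) falls short of this because its workers wait for each AllReduce. Overlapping communication with backpropagation (SSGD-OPT) shortens the wait [14], and gradient accumulation makes it less frequent.

Hakimi, Zamir Aviv, Levy and Schuster [11] proposed LAGA, which accumulates new gradients while the previous ones are being averaged. With enough accumulation it has no idle time in their model, and with Nesterov momentum it matched the accuracy of SSGD in their experiments. However, stale gradients and large batches both increase the number of samples needed. It remains to determine how close any method can come to linear scaling in *time to accuracy*, and how much the removal of idle time contributes.

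Existing theory is too coarse for this question. Mini-batching gives an asymptotically linear speedup [5], and acceleration [13] extends it to larger clusters. Minimax rates with delays or intermittent communication are known up to constant or logarithmic factors [2] [17] [18]. But overlap saves at most a factor of two. Even methods that discard a constant fraction of their gradients attain these rates [3] [18]. Accelerated methods that use every delayed gradient appear in [6] [9] [12], again with guarantees that lose at least a constant factor. Exact constants are known for sequential SGD with optimized step sizes [4] [8], but those results do not bound general distributed algorithms.

We therefore study the *excess* of the training time over the linear-scaling time. This requires upper and lower bounds whose leading constants agree exactly. Our contributions, for smooth convex objectives near linear scaling and at high accuracy, are as follows:

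- We determine the minimax overhead, up to absolute constants, as a function of idle time and lag (Theorem 1).
- We derive the largest cluster that can run at a prescribed overhead, and the point beyond which less idle time no longer enlarges it (Corollary 1).
- We show that the sample cost of synchronizing only $Q$ times decays as $1/Q^2$ (Theorem 2).
- We show that a lag of one round, with warm-up and growing accumulation, attains the optimal order of overhead.

## 2. Problem Setting

The $N\ge2$ workers start at the origin and minimize $f=\frac1N\sum_i f_i$ over $\mathbb R^d$.

**Assumption 1.**

1) **Objective:** *$f$ is convex and $L$-smooth, and has a minimizer with $\|\mathbf x^*\|\le D$.*
2) **Noise:** *Samples are independent. A stochastic gradient of worker $i$ at $\mathbf x$ has mean $\nabla f_i(\mathbf x)$ and variance at most $\sigma^2$.*

Our lower bounds hold even when every $f_i$ equals $f$.

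Computation proceeds in *slots*, whose length $T_{comp}$ is the unit of time. In each slot, every worker queries one stochastic gradient at a point of its choice. A synchronization may be launched at the end of any slot $t$. It has two parameters:

- **Lag $K\in\{0,1,\dots\}$.** All results of slots up to $t$ reach all workers in time for slot $t+K+1$.
- **Idle time $W\ge0$.** The launch adds $W$ to the running time.

For an AllReduce of duration $T_{comm}$, SSGD has $K=0$ and $W=T_{comm}/T_{comp}$. SSGD-OPT has $K=0$ and a smaller $W$. Ideal LAGA has $W=0$ and $K=\lceil T_{comm}/T_{comp}\rceil$. Imperfect overlap makes both parameters positive.

A query may depend arbitrarily on shared randomness, the worker's own past results and all delivered results. Launch decisions, stopping and the output may depend on shared randomness and delivered results. Any number of synchronizations may be in flight, and all parameters are known.

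Let $T_\varepsilon$ be the infimum of the times $T$ such that, in every dimension, some algorithm always finishes within $T$ and has expected error $\mathbb E f(\hat{\mathbf x})-f^*\le\varepsilon$ on every instance. Define

$$n\triangleq\frac{\sigma^2D^2}{\varepsilon^2},\qquad R\triangleq\sqrt{\frac{LD^2}{\varepsilon}},\qquad T_*\triangleq\frac nN ,$$

and assume $n\ge R\ge1$. Here $R$ is the order of the number of noiseless accelerated steps. The sample count $n$ has the correct leading constant, as Theorem 2 confirms, so $T_*$ is the linear-scaling time.

Replacing $f(\mathbf x)$ by $f(D\mathbf x)/\varepsilon$, we assume in all proofs that

$$D=\varepsilon=1,\qquad L=R^2,\qquad \sigma^2=n .$$

The symbols $c,C,\rho_0,q_0,\delta_0$ denote positive absolute constants.

## 3. Communication Overhead Analysis

The overhead in [11] counts idle time only. We also charge for additional samples, and define the overhead and the two *loads* by

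$$\Psi\triangleq\frac{T_\varepsilon}{T_*}-1,\qquad \rho_{\rm idle}\triangleq\frac{WR}{T_*},\qquad \rho_{\rm lag}\triangleq\frac{(K+1)R}{T_*}.$$

Both loads are proportional to the cluster size.

**Theorem 1.** *Let Assumption 1 hold, let $\rho_{\rm idle},\rho_{\rm lag}\le\rho_0$, and put*

$$\Phi\triangleq\rho_{\rm idle}^{2/3}+\rho_{\rm lag}^2\log\frac1{\rho_{\rm lag}} .$$

*Then $\Psi\le C\Phi+1/R$, and GALA attains this bound. If also $R\ge\Phi^{-4}$, then*

$$c\,\Phi\le\Psi\le C\,\Phi .$$

At fixed loads, the condition on $R$ holds for all sufficiently small $\varepsilon$.

**Corollary 1.** *Let Assumption 1 hold, $\delta\le\delta_0$ and $R\ge\delta^{-4}$. Put*

$$N_\delta\triangleq\frac nR\,\min\left\{\frac{\delta^{3/2}}{W},\ \frac{1}{K+1}\sqrt{\frac{\delta}{\log(1/\delta)}}\right\}.$$

*If $N\le cN_\delta$, then GALA reaches accuracy $\varepsilon$ within time $(1+\delta)T_*$. If $N\ge CN_\delta$, then no algorithm does so on all instances.*

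Suppose that $T_{comm}\ge T_{comp}$. For blocking communication the first term is the minimum, and for full overlap the second is. The ratio of the two thresholds is $\Theta(1/(\delta\sqrt{\log(1/\delta)}))$. Thus overlap enlarges the efficient cluster by an unbounded factor as $\delta\to0$, although its speedup on a given cluster is bounded.

The corollary also prices partial overlap. At fixed $K$, halving the idle time doubles $N_\delta$ until $W$ reaches $(K+1)\delta\sqrt{\log(1/\delta)}$. Further reductions leave $N_\delta$ unchanged.

**Theorem 2.** *Let Assumption 1 hold and $K=0$. Allow at most $Q$ synchronizations, where $q\triangleq R/Q\le q_0$ and $R\ge q^{-8}$. The least number $S$ of samples that guarantees accuracy $\varepsilon$ satisfies*

$$(1+cq^2)\,n\le S\le(1+Cq^2)\,n+NQ .$$

The term $NQ$ comes from rounding batch sizes. The empirical hyperbola of [15] predicts a relative excess proportional to $1/Q$, whereas the minimax excess in this setting is proportional to $1/Q^2$. Theorem 2 also explains the exponent $2/3$: it results from balancing $q^2$ against the idle fraction $\rho_{\rm idle}/q$.

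## 4. GALA

GALA uses Lan's accelerated recursion [13] with the one-step-delayed query point of Kluger, Attia and Koren [12], a form of momentum compensation [6]. Our additions are the schedule and an analysis that keeps the leading constant equal to one.

Let $a_k>0$ be weights, $A_k=\sum_{j\le k}a_j$, and let $\tau_k\ge K+1$ be accumulation counts. Set $a_0=A_0=A_{-1}=0$, and let $\mathbf y^k=\mathbf z^k=0$ for $k\le0$.

**Algorithm 1** GALA, round $k=1,\dots,Q$

1: Set $\mathbf x^k\leftarrow\big(A_{k-2}\mathbf y^{k-2}+(a_{k-1}+a_k)\mathbf z^{k-2}\big)/A_k$

2: Average $\tau_k$ local stochastic gradients at $\mathbf x^k$ into $\mathbf g_i^k$

3: If $j=k-1\ge1$, receive $\bar{\mathbf g}^{j}$, and set $\mathbf z^{j}\leftarrow\mathbf z^{j-1}-a_j\bar{\mathbf g}^{j}$ and $\mathbf y^{j}\leftarrow(A_{j-1}\mathbf y^{j-1}+a_j\mathbf z^{j})/A_j$

4: Launch the AllReduce of $\bar{\mathbf g}^k=\frac1N\sum_i\mathbf g_i^k$

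After round $Q$, the workers wait $K$ slots, execute line 3 with $j=Q$, and output $\mathbf y^Q$. At most one AllReduce is in flight at any time.

### 4.1. Convergence Proof of GALA

**Lemma 1.** *Define*

$$\theta_k\triangleq L\left(\frac{a_k^2}{A_k}+\frac{(a_k+a_{k+1})^2}{A_{k+1}}\right).$$

*Suppose that $\theta_k\le\frac12$ and $a_k\le\tau_k/T_*$ for $k\le Q$, and that $A_Q\ge1+2\sum_{k\le Q}a_k\theta_k$. Then $\mathbb Ef(\mathbf y^Q)-f^*\le1$.*

*Proof.* Write $\nabla_k=\nabla f(\mathbf x^k)$. Apply smoothness at $\mathbf x^k$, and then convexity at $\mathbf y^{k-1}$ and $\mathbf x^*$:

$$A_k\big(f(\mathbf y^k)-f^*\big)\le A_{k-1}\big(f(\mathbf y^{k-1})-f^*\big)+\underbrace{a_k\langle\nabla_k,\mathbf z^k-\mathbf x^*\rangle}_{(A)}+\underbrace{\tfrac{LA_k}2\|\mathbf y^k-\mathbf x^k\|^2}_{(B)} .$$

**Bounding (A).** Given the samples of all earlier rounds, $\bar{\mathbf g}^k$ has mean $\nabla_k$. Expanding $\|\mathbf z^k-\mathbf x^*\|^2$ gives

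$$\mathbb E(A)=\mathbb E\left[\tfrac12\|\mathbf z^{k-1}-\mathbf x^*\|^2-\tfrac12\|\mathbf z^k-\mathbf x^*\|^2+\tfrac{a_k^2}2\|\bar{\mathbf g}^k\|^2-a_k^2\|\nabla_k\|^2\right].$$

**Bounding (B).** The updates give

$$A_k(\mathbf y^k-\mathbf x^k)=-(a_{k-1}+a_k)a_{k-1}\bar{\mathbf g}^{k-1}-a_k^2\bar{\mathbf g}^k .$$

By $\|\mathbf v+\mathbf w\|^2\le2\|\mathbf v\|^2+2\|\mathbf w\|^2$, the terms $(B)$ sum to at most $\sum_k\theta_ka_k^2\|\bar{\mathbf g}^k\|^2$.

Now sum over $k$ and use $\mathbb E\|\bar{\mathbf g}^k\|^2\le\mathbb E\|\nabla_k\|^2+T_*/\tau_k$. The coefficient of $\mathbb E\|\nabla_k\|^2$ is $a_k^2(\theta_k-\frac12)\le0$. Hence

$$A_Q\,\mathbb E\big[f(\mathbf y^Q)-f^*\big]\le\frac12+\sum_k\Big(\frac12+\theta_k\Big)\frac{a_k^2T_*}{\tau_k}\le\frac12+\frac{A_Q}2+\sum_ka_k\theta_k\le A_Q .\qquad\square$$

### 4.2. Choosing the Accumulation Schedule

The schedule combines two practical devices, warm-up [7] and batch growth [16].

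*Proof of the upper bound in Theorem 1.* Write $\rho=\rho_{\rm lag}$, $B=K+1$ and $q=\max\{\rho,\rho_{\rm idle}^{1/3}\}$. Then $B/T_*=\rho/R$. Set

$$k_0=80\rho R,\qquad k_1=\frac{\rho R}{q^2},\qquad \tau_k=B\left\lceil\frac k{k_1}\right\rceil,\qquad a_k=\min\Big\{1,\frac k{k_0}\Big\}\frac{\tau_k}{T_*}.$$

For small $\rho_0$ we have $k_0\le k_1$. Let $\bar k$ be $k$ clipped to $[k_0,k_1]$, and let $\hat a_k=\rho k/(R\bar k)$. Then $\hat a_k\le a_k\le2\hat a_k$, the weights $a_k$ are nondecreasing, and $\hat a_k/k$ is nonincreasing. It follows that $A_k\ge k\hat a_k/2$ and $a_k^2/A_k\le8\hat a_k/k$. Therefore

$$\theta_k\le\frac{40L\hat a_k}k=\frac{k_0}{2\bar k}\le\frac12 .$$

Put $\omega=160(\rho^2\log(1/\rho)+q^2)$, which is at most $\frac12$ for small $\rho_0$. Stop at the first $Q$ with $A_Q\ge1+\omega$. Since $a_k\ge kq^2/R^2$, we have $Q\le2R/q$. Then $a_Q\le3q/R$, so

$$A_Q\le1+\omega+3q/R\le2 .$$

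Splitting the sum at $k_1$ gives

$$2\sum_{k\le Q}a_k\theta_k\le\frac\rho R\sum_{k\le k_1}\min\Big\{1,\frac{k_0}k\Big\}+\frac{k_0}{k_1}A_Q\le80\rho^2\Big(1+\log\frac1{80q^2}\Big)+160q^2\le\omega .$$

Thus Lemma 1 applies.

It remains to count time. The rounds take at most $T_*A_Q+Bk_0=T_*(A_Q+80\rho^2)$ slots. The final wait is at most $\rho T_*/R$. The idle time is $QW\le2\rho_{\rm idle}T_*/q\le2q^2T_*$. Hence

$$\Psi\le\omega+80\rho^2+2q^2+4q/R\le402\,\Phi+1/R .\qquad\square$$

*Proof of the upper bound in Theorem 2.* Let $A=1+160q^2\le2$, and take

$$a_k=\frac{2Ak}{Q(Q+1)},\qquad \tau_k=\lceil T_*a_k\rceil .$$

Then $A_Q=A$ and $\theta_k\le10La_k/k\le40q^2\le\frac12$. So $2\sum_ka_k\theta_k\le160q^2$, and Lemma 1 applies. The number of samples is at most $An+NQ$. $\square$

## 5. Lower Bounds

The hard objective is a smoothed maximum of hidden linear pieces, in the manner of [10]. Its oracle reveals each piece with small probability, a device from [1] [17]. We calibrate the pieces so that finding all of them takes almost exactly $n$ samples. Communication then matters through duplicates: a worker gains nothing by finding a piece that another worker has already found.

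### 5.1. The Hard Instance

Fix $u\in(0,\frac12]$ and slopes $\sqrt n>\gamma_1\ge\dots\ge\gamma_M>0$. Define

$$p_i=\frac{\gamma_i^2}n,\qquad h_{M+1}=1+u^2,\qquad h_i=h_{i+1}+\frac{2\gamma_i^2}L .$$

We require

$$\sum_{i=1}^M\frac{h_i^2}{\gamma_i^2}\le1. \tag{1}$$

Split the coordinates into $M$ blocks of size $d_0$. Draw $J_i$ independently and uniformly from block $i$, and set

$$\varphi(\mathbf y)=\max\Big\{0,\ 2\gamma_1(\|\mathbf y\|-1),\ \max_{i\le M}(\gamma_iy_{J_i}+h_i)\Big\},\qquad f(\mathbf x)=\min_{\mathbf y}\Big\{\varphi(\mathbf y)+\frac L2\|\mathbf y-\mathbf x\|^2\Big\}.$$

The Moreau envelope $f$ is convex, $L$-smooth and nonnegative. It vanishes at $-\sum_i(h_i/\gamma_i)\mathbf e_{J_i}$, whose norm is at most one by (1).

Let $\mathbf y$ be the minimizing point for $\mathbf x$. Then $\nabla f(\mathbf x)=L(\mathbf x-\mathbf y)$ is a convex combination of the gradients of the pieces that are maximal at $\mathbf y$. In particular $\|\mathbf x-\mathbf y\|\le2\gamma_1/L$, and

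$$y_{J_i}=\frac{x_{J_i}-w_i\gamma_i/L}{1+\nu}\quad\text{for some }w_i\in[0,1],\ \nu\ge0. \tag{2}$$

**Far points.** There is a radius $r$, independent of $d_0$ and $J$, such that for $\|\mathbf x\|>r$ only the norm piece is maximal at $\mathbf y$, and $f(\mathbf x)\ge1+u^2$. The gradient there is $2\gamma_1\mathbf x/\|\mathbf x\|$, and the oracle returns it exactly.

**Near points.** Fix a small $\alpha<\gamma_M/(2L)$. For $\|\mathbf x\|\le r$, let $j$ be the largest index with $|x_{J_j}|>\alpha$, or zero if there is none. If $j=M$, the oracle is exact.

Suppose $j<M$. By (2), piece $j+1$ at $\mathbf y$ is at least $h_{j+2}+\gamma_{j+1}^2/L-\gamma_{j+1}\alpha$. Every later piece is at most $h_{j+2}+\gamma_{j+1}\alpha$, which is smaller. So deleting the later pieces does not change $\nabla f(\mathbf x)$, and

$$f(\mathbf x)\ge\varphi(\mathbf y)\ge1+u^2. \tag{3}$$

We next define a vector $\mathbf g_0(\mathbf x)$ that depends only on $J_1,\dots,J_j$. Delete the pieces after $j+1$. Move piece $j+1$ to an auxiliary coordinate, which is also included in the norm. Take the gradient of the resulting envelope at $(\mathbf x,0)$ and drop its auxiliary entry.

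If $x_{J_{j+1}}=0$, exchanging that coordinate with the auxiliary one shows that $\nabla f(\mathbf x)-\mathbf g_0(\mathbf x)$ is a multiple of $\mathbf e_{J_{j+1}}$. By (2), its norm is at most $\gamma_{j+1}$. In general $|x_{J_{j+1}}|\le\alpha$, so smoothness bounds the norm by $\gamma_{j+1}+2L\alpha$.

The oracle draws a uniform seed $U\in[0,1]$ and returns

$$\mathbf g_0(\mathbf x)+\frac{\mathbf 1\{U\le p_{j+1}\}}{p_{j+1}}\big(\nabla f(\mathbf x)-\mathbf g_0(\mathbf x)\big). \tag{4}$$

This is unbiased. Its variance is at most $(\gamma_{j+1}+2L\alpha)^2(1-p_{j+1})/p_{j+1}$, which is at most $n$ for small $\alpha$.

**Levels.** Each proof below specifies which earlier queries are *visible* to a query. The relation is transitive and includes everything the algorithm may use. All queries are visible to the output.

The *entry level* $\ell$ of a query is the largest exit level visible to it, or zero if there is none. Its *exit level* is $\ell+1$ if $\ell<M$ and $U\le p_{\ell+1}$, and is $\ell$ otherwise. The *final level* is the entry level of the output.

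In the *idealized run*, the oracle computes $j$ using only indices up to the entry level, and evaluates (4) with the pieces after $j+1$ deleted.

**Lemma 2.** *Consider algorithms with a given bound on the number of queries, and let $d_0$ be large enough. If the idealized run reaches final level $M$ with probability at most $u^2/4$, then the algorithm has expected error greater than one for some $J$.*

*Proof.* In the idealized run, an answer depends on $J$ only through the query point and the indices up to its exit level. By induction over visible queries, resampling $J_{\ell+1},\dots,J_M$ changes neither the event that a given query has entry level $\ell$ nor its query point on that event.

A point of norm at most $r$ has at most $r^2/\alpha^2$ coordinates exceeding $\alpha$ in magnitude. So the probability that a given query is near and has $|x_{J_i}|>\alpha$ for some $i$ above its entry level is at most $Mr^2/(\alpha^2d_0)$. The same bound holds for the output.

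For large $d_0$, none of these events occurs with probability at least $1-u^2/4$. The true and idealized runs then coincide. If the final level is also below $M$, the output is either far or satisfies (3). The expected error, averaged over $J$, is therefore at least $(1+u^2)(1-u^2/2)>1$. $\square$

### 5.2. The Price of Few Synchronizations

**Lemma 3.** *There is an absolute $c_1\in(0,\frac12)$ with the following property. Let $q\le q_0$ and $R\ge q^{-8}/16$. Suppose that in every run, the numbers $S$ of samples and $Q$ of synchronizations satisfy one of these conditions:*

*(a) $S\le(1+c_1q^2)n$ and $Q\le R/q$;*

*(b) $S\le(1-q^2/2)n$.*

*Then the algorithm fails to reach accuracy $\varepsilon$ on some instance.*

*Proof.* Let $c_0=1/625$, $c_2=c_0/63$ and $c_1=c_2^2/4$. Take $M=\lfloor c_2qR\rfloor$ and $u=M/R$, so that $c_2q/2\le u\le c_2q$. Use equal slopes,

$$\gamma^2=M(1+9u^2)^2,\qquad p=\gamma^2/n<1 .$$

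Then $h_1=1+u^2+2u^2(1+9u^2)^2\le1+9u^2$, so (1) holds.

The launches divide the slots into at most $Q+1$ rounds. Let a query see all earlier rounds and its worker's earlier queries. The length $\tau_k$ of round $k$ is determined by earlier rounds. During that round, the largest level rises by at most $Y_k$, the maximum over workers of the number of seeds that are at most $p$. Write $\lambda_k=N\tau_kp$.

**One round.** Condition on earlier rounds. Split the workers into two groups of size at least $N/3$, and let $X_1,X_2$ count such seeds in the two groups. Then

$$Y_k\le X_1+X_2-\min\{X_1,X_2\}.$$

If $\lambda_k\le24$, then

$$\mathbb E\min\{X_1,X_2\}\ge(1-e^{-\lambda_k/3})^2\ge(\lambda_k/25)^2 .$$

If $\lambda_k>24$, Chebyshev's inequality gives $\Pr(X_i\ge\lambda_k/6)\ge\frac12$, so this expectation is at least $\lambda_k/24$. In both cases,

$$\mathbb EY_k\le\lambda_k-\frac{c_0\lambda_k^2}{1+\lambda_k}.$$

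Changing one seed changes $Y_k$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}Y_k\le\lambda_k$.

**All rounds.** Let $\Lambda=\sum_k\lambda_k=Sp$. By Cauchy–Schwarz, the conditional means sum to at most

$$\Lambda-\frac{c_0\Lambda^2}{Q+1+\Lambda}, \tag{5}$$

which is increasing in $\Lambda$.

Under (a), we have $\Lambda\le M(1+20u^2)$. At that value, the denominator in (5) is at most $3R/q$. So (5) is at most

$$M(1+20u^2-c_0uq/3)\le M(1-u^2).$$

Under (b), we have $\Lambda\le M(1-q^2/2)(1+9u^2)^2\le M(1-u^2)$ directly.

The centered sum of the $Y_k$ is a martingale with variance at most $2M$. Hence the final level is $M$ with probability at most

$$\frac{2M}{(Mu^2)^2}=\frac2{Ru^5}.$$

This is at most $u^2/4$ for small $q_0$, because $R\ge q^{-8}/16$. Lemma 2 completes the proof. $\square$

Condition (a) gives the lower bound in Theorem 2.

### 5.3. The Price of Lag

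**Lemma 4.** *Let $\rho=\rho_{\rm lag}\le\rho_0$ and $R\ge(2\rho^2\log(1/\rho))^{-4}$. Then $\Psi\ge c\rho^2\log(1/\rho)$, even when $W=0$.*

*Proof.* Write $B=K+1$, and set

$$I=\lfloor\log_2(1/\rho)\rfloor,\qquad m=\lfloor\rho R/300\rfloor,\qquad u=m/R,\qquad M=mI .$$

Divide the pieces into $I$ consecutive phases of $m$ pieces each. In phase $l$, use

$$s_l=\frac{2^{l-1}}{2^I-1},\qquad H_l=1+\frac{17u^2}{s_l},\qquad \gamma^2=\frac{mH_l^2}{s_l}.$$

The slopes are nonincreasing, $s_l\ge\rho$, $\sum_ls_l=1$ and $H_l\le2$. Every height in phase $l$ is at most

$$1+u^2+\sum_{l'\ge l}\frac{8u^2}{s_{l'}}\le H_l .$$

So phase $l$ contributes at most $s_l$ to (1), and (1) holds. Its probabilities satisfy

$$\frac1{Np}=\frac{T_*s_l}{mH_l^2},\qquad NBp=\frac{\rho uH_l^2}{s_l}\le4u\le0.1. \tag{6}$$

Let a query in slot $t$ see its worker's earlier queries and all queries in slots up to $t-K-1$. The levels now depend only on the seeds, and we extend them to infinitely many slots. Order the queries by slot and then by worker. Let $t_j$ be the slot of the first query with exit level $j$, and call its worker the *leader*.

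**One level.** For $1\le j<M$, condition on the seeds up to that query, and write $p=p_{j+1}$. No other worker can see the leader's result before slot $t_j+K+1$. Reaching level $j+1$ by slot $t_j+K$ therefore requires one of two events:

- The leader draws a seed of at most $p$ in its next $K$ queries.
- Another worker draws a seed of at most $p_j$ and later one of at most $p$, among its remaining queries in slots $t_j,\dots,t_j+K$.

By (6) and $N\ge2$, their union has probability at most

$$Kp+N\binom{K+1}2p_jp\le0.6\,NKp .$$

If neither occurs, level $j+1$ must wait for a slot after $t_j+K$ that contains a seed of at most $p$. This waiting time $G$ is independent of the two events and is geometric with parameter $1-(1-p)^N$. Inclusion–exclusion places this parameter between $Np/2$ and $Np(1-Np/5)$. Hence

$$\mathbb EG\ge\frac1{Np}+\frac15,\qquad \mathbb EG^2\le\frac8{(Np)^2}.$$

So $t_{j+1}-t_j$ conditionally dominates a variable $Z$ that equals $K+G$ with probability $1-0.6NKp$, and zero otherwise. By (6),

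$$\mathbb EZ\ge\frac1{Np}-0.6K+0.94\Big(K+\frac15\Big)\ge\frac1{Np}+\frac B6,\qquad \operatorname{Var}Z\le\frac9{(Np)^2}.$$

The time $t_1$ is geometric and obeys the same bounds without the term $B/6$.

**All levels.** It follows that $t_M$ stochastically dominates a sum of independent variables. Since $mB=u\rho T_*$ and $\rho\ge300u$, the mean of this sum is at least

$$T_*\sum_l\frac{s_l}{H_l^2}+\frac{(mI-1)B}6\ \ge\ T_*\Big(1-34u^2I+\frac{u\rho I}8\Big)\ \ge\ T_*(1+3u^2I).$$

Its variance is at most $9T_*^2\sum_ls_l^2/m\le9T_*^2/m$. By Chebyshev's inequality,

$$\Pr\big(t_M\le T_*(1+u^2I)\big)\le\frac9{4Ru^5}\le\frac{u^2}4 .$$

The last step uses $u\ge\rho/600$, the hypothesis on $R$, and a small $\rho_0$. Lemma 2 now gives $\Psi\ge u^2I\ge c\rho^2\log(1/\rho)$. $\square$

### 5.4. Combining the Bounds

*Proof of the lower bound in Theorem 1.* If the lag term is at least half of $\Phi$, then Lemma 4 applies.

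Otherwise, let $q=\rho_{\rm idle}^{1/3}$. Then $\Phi\le2q^2$ and $R\ge q^{-8}/16$. An algorithm that finishes within $(1+c_1q^2)T_*$ satisfies, in every run,

$$\frac Sn+\frac{q^3Q}R\le1+c_1q^2 .$$

A run with $Q\le R/q$ satisfies condition (a) of Lemma 3, and any other run satisfies (b). Hence $\Psi\ge c_1q^2\ge c_1\Phi/2$. $\square$

*Proof of Corollary 1.* If $N\le cN_\delta$ with $c$ small, then $402\Phi+1/R\le\delta$, and the upper bound applies. Now let $N\ge CN_\delta$ with $C$ large, and take $\delta_0$ small. There are three cases.

If both loads are at most $\rho_0$, then $\Phi$ exceeds a large multiple of $\delta$. In particular $R\ge\Phi^{-4}$, and Theorem 1 gives $\Psi>\delta$.

If only $\rho_{\rm idle}$ exceeds $\rho_0$, reduce $W$ until $\rho_{\rm idle}=\rho_0$. This can only help the algorithm, and Theorem 1 again gives $\Psi>\delta$.

If $\rho_{\rm lag}>\rho_0$, consider an algorithm that finishes within $(1+\delta)T_*$. Its queries can be reproduced with instantaneous synchronizations every $K+1$ slots, plus one at the end. This uses at most $3R/\rho_0$ synchronizations and $(1+\delta)n$ samples. Lemma 3(a), with $q=\min\{q_0,\rho_0/3\}$, shows that it fails. $\square$

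## 6. Conclusions

For smooth convex training near linear scaling and at high accuracy, idle time enters the minimax overhead with exponent $2/3$, while lag enters quadratically, with a logarithmic factor. This justifies the exchange that LAGA makes, against every blocking algorithm in our model. It also shows that zero idle time does not give exactly linear scaling. One AllReduce in flight attains the optimal order of overhead, so deeper pipelines and local steps can reduce it by at most a constant factor.

Our constants are not optimized, and the lower bounds use high-dimensional instances. The results do not cover the non-convex setting of [11]. Applying the same approach there would first require the exact leading constant of the sample complexity.

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

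[2] Y. Arjevani, O. Shamir, and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. In *Algorithmic Learning Theory*, 2020.

[3] A. Attia, O. Gaash, and T. Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. *arXiv:2408.07503*, 2024.

[4] L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. *arXiv:2611.32428*, 2026.

[5] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. *Journal of Machine Learning Research*, 2012.

[6] C. Fang, Y. Huang, and Z. Lin. Accelerating asynchronous algorithms for convex optimization by momentum compensation. *arXiv:1802.09747*, 2018.

[7] P. Goyal et al. Accurate, large minibatch SGD: Training ImageNet in 1 hour. *arXiv:1706.02677*, 2017.

[8] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. *arXiv:2610.42048*, 2026.

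[9] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. *arXiv:2610.37444*, 2026.

[10] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

[11] I. Hakimi, R. Zamir Aviv, K. Y. Levy, and A. Schuster. LAGA: Lagged AllReduce with gradient accumulation for minimal idle time. In *IEEE International Conference on Data Mining*, 2021.

[12] N. Kluger, A. Attia, and T. Koren. Near-optimal decentralized stochastic convex optimization over networks. *arXiv:2606.04757*, 2026.

[13] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

[14] S. Li et al. PyTorch distributed: Experiences on accelerating data parallel training. *Proceedings of the VLDB Endowment*, 2020.

[15] S. McCandlish, J. Kaplan, D. Amodei, and the OpenAI Dota Team. An empirical model of large-batch training. *arXiv:1812.06162*, 2018.

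[16] S. L. Smith, P.-J. Kindermans, C. Ying, and Q. V. Le. Don't decay the learning rate, increase the batch size. In *International Conference on Learning Representations*, 2018.

[17] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. In *Conference on Learning Theory*, 2021.

[18] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In *Advances in Neural Information Processing Systems*, 2018.
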